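# Hidden Variables Almost for Free: A Sharp Scaling Law for Graph Foundation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph foundation model is meant to replace models built for a single dataset. Existing theory says which symmetries it should respect and which functions it can represent. It leaves open a more basic question: *how much is lost by using one model for all graphs?* We answer this question for sparse graphs. Our benchmark is the best finite-range model of the dataset, chosen in hindsight, with arbitrary hidden variables and exact inference. We construct one predictor, respecting node, feature and label permutations, that competes with this benchmark on every bounded-degree graph and every labeling. With $N$ nodes and fixed numbers of binary features and classes, its worst-case excess log-loss per node is $N^{-1+\Theta(1/\ln\ln N)}$, and this rate is optimal among all predictors. We also determine how the rate depends on the number of features, the number of classes and, for lattice graphs, the dimension. The same predictor comes within $N^{-1+o(1)}$ of the Bayes oracle on every bounded graphon at constant average degree, with no smoothness assumption. The key step shows that arbitrary hidden variables can be replaced by $N^{o(1)}$ hidden states, even under long-range correlations.

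## 1 Introduction

Graph foundation models (GFMs) now classify the nodes of graphs whose features and labels were never seen in training (Zhao et al., 2025; Eremeev et al., 2025; Tichelman et al., 2026). Finkelshtein et al. (2025) gave a principled account of their design. They require equivariance to node and label permutations and invariance to feature permutations, and they prove a universal approximation theorem for networks with this *triple symmetry*. Empirically, their zero-shot models match models trained on the test graph and improve with more training graphs. They stop short of claiming a scaling law.

Universal approximation explains neither observation. It provides a network for each target function, whereas a GFM must commit to one function before seeing the task. This raises the question: *can one predictor match a dedicated model on every dataset, and how fast does the gap close?*

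The main obstacle is hidden structure. Labels may depend on unobserved variables of unknown type and dimension. Once some labels are revealed, these variables become correlated across the graph, so the best prediction at a node can depend on very distant labels. There is no finite list of parameters to estimate. Cutting the graph into small pieces does not help either, since on an expander this removes a constant fraction of the edges.

**Contributions.** We show that hidden structure nevertheless costs very little, and we determine the cost. With $F$ binary features and $C$ classes, let $b=\ln(2^FC)$ be the amount of visible information per node.

- **A sharp scaling law.** On graphs of bounded degree, the optimal total regret over $N$ labels is
$$\exp\Big(\Theta\Big(\frac{\ln N}{\ln(2+(\ln N)/b)}\Big)\Big)\qquad\text{for } b\le\ln N.$$
The upper bound makes no distributional assumption. On subgraphs of $\mathbb Z^d$, the denominator becomes $((\ln N)/b)^{1/(d+1)}$ (Theorems 4.2 and 4.3).
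- **Nearly parametric prediction for sparse graphons.** When hidden variables also generate the graph and a large sparse vocabulary of features, the total regret against the Bayes oracle is $N^{o(1)}$ (Theorem 4.4).
- **A recipe for a universal prior.** One triple-symmetric predictor attains all these upper bounds. It is the posterior of a synthetic prior and uses no real training data (Section 5). It also yields a scaling law in the number of training graphs (Section 6.2).

These results are statistical. We do not claim that the predictor can be evaluated efficiently.

## 2 Background: Graphs, Label Inpainting, and Hidden Variables

**Graphs and features.** A dataset consists of an undirected graph on $[N]$ with adjacency matrix $A$, features $X\in\{0,1\}^{N\times F}$ and labels $Y\in[C]^N$, where $F\ge0$ and $C\ge2$. We write $B_R(i)$ for the subgraph induced by the nodes within distance $R$ of $i$, rooted at $i$.

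**Label inpainting.** A *predictor* $\Phi$ receives $A$, $X$ and some of the labels, and returns a distribution on $[C]$ for each remaining node. It is *triple-symmetric* if it is equivariant to node and label permutations and invariant to feature permutations. Given an order $i_1,\dots,i_N$ of the nodes, its total loss is
$$L(\Phi)=\sum_{t=1}^N-\ln\Phi(Y_{i_t}\mid A,X,Y_{i_1},\dots,Y_{i_{t-1}}).$$
Averaged over a uniformly random order, $L(\Phi)/N$ is the masked-label cross-entropy with a uniformly random number of visible labels. A conditional law $P(Y\mid A,X)$ defines a predictor by conditioning, and then $L(P)=-\ln P(Y\mid A,X)$ in every order.

**Local models.** A *local model* of range $R$ and strength $\beta\ge0$ gives each node a hidden variable $u_i$ in an arbitrary probability space $(\Omega,\mu)$, and sets
$$P(Y\mid A,X)\ \propto\ \int\prod_{i=1}^N\psi\big(B_R(i),X_{B_R(i)},u_{B_R(i)};\,Y_i\big)\prod_{i=1}^N\mu(du_i).$$
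Here $\psi\ge0$ is any measurable function that is invariant under isomorphisms of the rooted ball and satisfies $e^{-\beta b}\le\sum_y\psi(\,\cdot\,;y)\le1$ everywhere. We denote this class by $\mathcal L(R,\beta)$.

When $\Omega$ is a point, the class contains every depth-$R$ message-passing classifier, of any width. When $\beta=0$, it contains such networks with random node inputs of any dimension. When $\beta>0$, it contains hidden conditional random fields (Quattoni et al., 2007) with bounded interactions and any number of states. The *regret* of $\Phi$ on a dataset is
$$\operatorname{Reg}(\Phi)=L(\Phi)-\inf_{P\in\mathcal L(R,\beta)}L(P).$$

**Latent-space sources.** We also consider hidden variables that generate the graph. Let $n=N+F$. Call $F_0$ of the feature columns *dense* and the others *sparse*. A *latent-space source* of intensity $D\in\mathbb N$ gives every node and every feature an independent hidden variable from an arbitrary $(\Omega,\mu)$. Given these variables, it independently draws:

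- the label and dense features of each node $i$, from an arbitrary law depending on $u_i$;
- each edge $A_{ij}$, with probability $DW(u_i,u_j)/n$;
- each sparse entry $X_{if}$, with probability $DW'(u_i,u_f)/n$.

The kernels $W,W'$ are measurable with values in $[0,1]$, and $W$ is symmetric. They may depend on $n$, as may $\Omega$. This class contains the sparse stochastic block models and the bounded-kernel random graphs with i.i.d. types of Bollobás et al. (2007).

## 3 Related Work

**Graph foundation models.** Zhao et al. (2025) and Finkelshtein et al. (2025) build the three symmetries into the architecture. Prior-fitted networks (Müller et al., 2022) learn the posterior of a synthetic data generator, and have been adapted to graphs (Eremeev et al., 2025; Choi et al., 2026). Tichelman et al. (2026) prove that their architecture approximates the Bayes predictor of a given prior on graphs of bounded size. We address the complementary problem of finding a prior whose posterior is good on every dataset.

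**Universal priors and generalization.** Closest in spirit is the work of Cannella et al. (2026). They show that a synthetic prior attains regret $\tilde O(1/n)$ in Poisson empirical Bayes, where the observations are independent and the hidden variables are scalar. Node-level guarantees for graph neural networks (Chen et al., 2026; Keriven and Viegas, 2026) depend on the complexity of a network class. Our benchmark has no parameter bound and an unbounded receptive field.

**Prediction with hidden states.** For hidden Markov models, Han et al. (2024) obtain sharp rates that grow with the number of states. Sharan et al. (2018) need only bounded mutual information between past and future, and show that a window of length $\ell$ gives error $O(1/\ell)$. Since there are exponentially many windows, tabulating them gives a logarithmic rate. Our interaction assumption is stronger. It yields a nearly parametric rate with any number of states, and on any bounded-degree graph.

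**Sparse graphons.** General consistency results for graphon estimation need growing degrees (Klopp et al., 2017). At constant degree, Abbe et al. (2023) recover the part of the kernel above a Kesten–Stigum threshold. Universal graph compressors (Delgosha and Anantharam, 2020; Bhatt et al., 2020) attain a locally defined entropy up to $o(N)$. Theorem 4.4 attains the entropy of the source itself up to $N^{o(1)}$.

## 4 A Scaling Law for Zero-Shot Label Inpainting

Section 4.1 shows that hidden variables can be compressed. Section 4.2 states the resulting regret bounds and their converses. All proofs are in the appendix.

### 4.1 Compressing Hidden Variables

**Factor models.** We treat both settings of Section 2 in one language. A *template* has $n\ge2$ variables and finitely many factors. Each factor $\alpha$ has a *type* and a *scope* $\partial\alpha$, which is a nonempty ordered list of at most $a$ distinct variables. The type fixes the length of the scope and an output alphabet of size at most $q$, where $q\ge2$.

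A *factor model* consists of a probability space $(\Omega,\mu)$ and measurable functions $\psi_\alpha\ge0$ that depend only on the type of $\alpha$. For some $\kappa\ge1$, they satisfy
$$\kappa^{-1}\le\sum_{z}\psi_\alpha(u,z)\le1\quad\text{for all }u.\tag{1}$$
The law of the output vector $z=(z_\alpha)$ is
$$P(z)\propto Z(z),\qquad Z(z)=\int\prod_\alpha\psi_\alpha(u_{\partial\alpha},z_\alpha)\prod_v\mu(du_v).\tag{2}$$

**Colorings and patches.** Two variables are adjacent if they share a factor. An *$r$-coloring* gives different colors to distinct variables within distance $r$. The *patch* of $v$ consists of $v$, all factors containing a variable at distance less than $r$ from $v$, and the variables of these factors. Isomorphisms of patches preserve the root, the colors, the types and the ordered scopes.

**Scrambling.** Given a law $P$, define $\mathcal SP$ as follows. Sample $z$ from $P$ and select each variable independently with probability $1/(n+1)$. Then resample uniformly all outputs in the patches of the selected variables.

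**Proposition 4.1.** *Let $r\ge4$ and $s\ge1$. Consider an $r$-colored template whose patches have at most $s$ factors and fall into at most $M$ isomorphism classes. Put*
$$m=\big\lceil4M(q\kappa)^{2s}(2n)^{4/r}\big\rceil.\tag{3}$$
*For every factor model $P$, there are at most $m$ points of $\Omega$, and for each color a probability measure on these points, with the following property. If $P'$ is obtained from (2) by giving each variable the measure of its color, then*
$$P(z)\le e^2\,\mathcal SP'(z)\quad\text{for every }z.$$

Only $n^{4/r}$ appears in (3). The reason is that information from distance $r$ must pass through $r$ layers of hidden variables. Each interior layer is a Hilbert–Schmidt operator, and each improves the decay of the singular values by a factor $j^{-1/2}$. Distant information may remain strong, but it arrives along few directions.

### 4.2 Matching Upper and Lower Bounds

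Let $\Phi^\star$ be the triple-symmetric predictor constructed in Section 5. It does not depend on any of the constants fixed below. The following is our main result.

**Theorem 4.2.** *Fix $\Delta\ge3$, $R\ge2$ and $\beta\ge0$. There are $c,c',N_0>0$ such that the following hold whenever $N\ge N_0$ and $b\le\ln N$, with*
$$\rho=\ln\big(2+(\ln N)/b\big).$$

*(a) For every $N$-node graph of maximum degree at most $\Delta$, every $X$, every $Y$ and every order,*
$$\operatorname{Reg}(\Phi^\star)\le N^{c'/\rho}.$$

*(b) For every predictor $\Phi$ and every order, there are such a graph, features $X$ and a model $P\in\mathcal L(2,0)$ with*
$$\mathbb E_{Y\sim P}\big[L(\Phi)-L(P)\big]\ge N^{c/\rho}.$$

In this range, the optimal regret per node is therefore $N^{-1+o(1)}$ if and only if $F+\ln C=o(\ln N)$. Part (b) allows predictors with no symmetry and draws the labels from the benchmark itself. So neither triple symmetry nor adversarial labels change the law.

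The second-order term reflects the volume growth of the graph.

**Theorem 4.3.** *Fix $d\ge1$, $R\ge2$ and $\beta\ge0$. For $N$-node subgraphs of the lattice $\mathbb Z^d$, both parts of Theorem 4.2 hold with*
$$\rho=\big((\ln N)/b\big)^{1/(d+1)}.$$

For fixed $F$ and $C$, the optimal total regret is thus $\exp\Theta(\sqrt{\ln N})$ on unions of paths, $\exp\Theta((\ln N)^{2/3})$ on subgraphs of the square lattice, and $\exp\Theta(\ln N/\ln\ln N)$ in general.

Latent-space sources have unbounded maximum degree and may have order $N$ features. The total regret is still subpolynomial.

**Theorem 4.4.** *Fix $D,F_0,C$ and $\varepsilon>0$. For all sufficiently large $n=N+F$, every latent-space source $P$ satisfies*
$$\operatorname{KL}(P\,\|\,Q_{\rm lat})\le n^\varepsilon\qquad\text{and}\qquad\mathbb E_P\big[L(\Phi^\star)-L(P)\big]\le n^\varepsilon+\ln2,$$
*where $Q_{\rm lat}$ is the law on $(A,X,Y)$ defined in Section 5.*

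For $F=O(N)$, the regret per node is $N^{-1+o(1)}$. The exponent $-1$ is optimal, since two sources with different constant labels already force total regret $\ln2$. Here our proof gives only a very slowly decaying $o(1)$.

**Relations to the literature.** Replacing a mixing measure by a few atoms with the same moments is classical in mixture estimation (Ghosal and van der Vaart, 2001), where the saving comes from an analytic likelihood. Rosset et al. (2018) replace the hidden variables of a network one at a time using Carathéodory's theorem. Their replacement is exact, and their bound is exponential in the number of outputs. We combine this replacement idea with Horn's (1950) inequality for products of operators, so that distance in the graph plays the role of smoothness. Converting approximation into regret by a Bayesian mixture, and bounding regret from below by mutual information, are standard steps (Merhav and Feder, 1998).

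## 5 A Recipe for a Universal Graph Prior

By Proposition 4.1, a prior only has to cover small finite models. Below, a *random integer* equals $k\ge1$ with probability $1/(k(k+1))$. We shift it when the range should start elsewhere.

**Random tables.** Given a colored template, its *random-table law* is sampled as follows.

1. Draw a random integer $m'$ and let the hidden states be $[m']$.
2. Draw a weight vector on $[m']$ for each color and a table $\psi$ for each factor type. All entries are independent and uniform on $[0,1]$.
3. Sample $z$ from (2), with the weight vector of its color in place of $\mu$ at each variable.
4. Scramble $z$.

**Proposition 5.1.** *Under the hypotheses of Proposition 4.1, the random-table law $Q$ satisfies $P(z)\le\exp(m^{a+3}\ln n)\,Q(z)$ for every factor model $P$ and every $z$.*

**How to generate labels for a given graph?** Draw random integers $R\ge1$ and $r\ge4$. Use one variable and one factor per node. The factor of $i$ has scope $B_R(i)$ and output $Y_i$. Its type is the isomorphism class of that rooted ball with its feature rows.

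Order the scopes so that the order-preserving bijection between any two balls of the same type is an isomorphism. Among all such orderings and all $r$-colorings with colors in $[N]$, choose uniformly among those with the fewest patch classes. Sampling from the random-table law then defines $Q_{\rm loc}(Y\mid A,X)$.

**How to generate the graph as well?** Draw random integers $D\ge1$, $F_0\ge0$ and $r\ge4$. Declare a uniformly random set of $\min(F_0,F)$ columns dense. Draw a *host graph* $H$ on the $n=N+F$ nodes and features, including each pair independently with probability $\min(1,D/n)$. Use one variable per vertex of $H$, and three factor types:

- each node has a unary factor that outputs its label and dense features;
- each host edge between two nodes has a factor that outputs $A_{ij}$;
- each host edge between a node and a sparse feature has a factor that outputs $X_{if}$, with the node listed first.

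All other entries are zero. Choose the order of the node–node scopes and an $r$-coloring with colors in $[n]$ uniformly among those with the fewest patch classes. Sampling from the random-table law defines $Q_{\rm lat}(A,X,Y)$, which has full support.

**The predictor.** We let $\Phi^\star$ be the predictor of
$$Q^\star(Y\mid A,X)=\tfrac12Q_{\rm loc}(Y\mid A,X)+\tfrac12Q_{\rm lat}(Y\mid A,X).$$
It minimizes the masked-label cross-entropy on labels drawn from $Q^\star$, so it is the target of prior-fitted pretraining on such data. Neither generator uses the names of nodes, features or classes: ties are broken uniformly, and the law of each table is invariant under permutations of its output alphabet. Hence $\Phi^\star$ is triple-symmetric.

**How to realize the predictor as a network?** The layers of Finkelshtein et al. (2025) suffice once identifiers are supplied, in the manner of Abboud et al. (2021).

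**Proposition 5.2.** *For each $n_0$, one ReLU network made of triple-symmetric linear layers and one neighborhood-sum layer computes $\Phi^\star$ exactly on all inputs with $N,F,C\le n_0$, provided each cell receives one-hot identifiers of its row and column. The output does not depend on which distinct identifiers are used.*

We give no useful bound on the size of this network.

## 6 Consequences for Foundation Models

### 6.1 How Good Is Zero-Shot Prediction?

Suppose that the labels follow a local model $P$ and that $b=o(\ln N)$. Let $k_t$ be the expected KL divergence from the prediction of $P$ to that of $\Phi^\star$ when $t$ labels are visible. Theorem 4.2 gives $\sum_tk_t\le N^{o(1)}$. For fixed $\varepsilon>0$, it follows that $k_t\le\varepsilon$ for all but $N^{o(1)}$ values of $t$.

By Pinsker's inequality, the excess classification error at step $t$ is at most $\sqrt{2k_t}$. Its average over $t$ is at most $N^{-1/2+o(1)}$. Even unlimited training data from the test domain cannot improve on $\Phi^\star$ by more than these amounts.

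### 6.2 How Fast Do More Training Graphs Help?

**Corollary 6.1.** *Draw $T+1$ featured graphs independently from any distribution on $N$-node graphs of maximum degree at most $\Delta$. Label them independently by one unknown $P\in\mathcal L(R,\beta)$. Let $n=(T+1)N\ge N_0$ and $b\le\ln n$. Given the first $T$ labeled graphs, there is a predictor, not depending on $P$, whose expected excess loss per node on the last graph is at most*
$$n^{-1+c'/\ln(2+(\ln n)/b)}.$$

For fixed $F$ and $C$, this is a power law of exponent $-1+o(1)$ in the total amount of data.

### 6.3 Can the Assumptions Be Dropped?

Every predictor has loss at least $N\ln C$ on some labeling. If each labeling has probability at least $p$ under some benchmark model, the worst-case regret is therefore at least $N\ln C+\ln p$. This shows that each restriction in Theorem 4.2 is needed in some form.

- **Features.** If $F\ge\log_2N$, all feature rows can be distinct, and $p=1$.
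- **Degrees.** In an asymmetric graph of diameter two, the rooted balls of radius two are pairwise non-isomorphic, and $p=1$.
- **Interactions.** Without the lower bound on $\sum_y\psi$, a model on the $N$-cycle can force its hidden variables to count modulo $N$. The counter can index any labeling, so $p=1/(2N)$.

## 7 Conclusion

On sparse graphs, one triple-symmetric predictor competes with all finite-range hidden-variable models at a nearly parametric rate. For bounded degrees we determined the deviation from that rate, up to a constant in the exponent, as a function of the numbers of nodes, features and classes. The cost of generality is governed by the visible information per node and the growth of the graph. The size of the hidden space plays no role.

Our bounds are asymptotic, and both the predictor and the benchmark use exact inference. It remains open which part of the guarantee an efficient network can attain, and which structural assumptions extend it to long real-valued feature vectors.

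## A Quadrature and Products of Kernels

We use two classical results.

**Theorem A.1** (Tchakaloff; see Bayer and Teichmann, 2006). *Given $k$ integrable real functions on a probability space, some probability measure on at most $k+1$ points gives each of them the same integral.*

**Theorem A.2** (Horn, 1950). *The decreasingly ordered singular values of compact operators between Hilbert spaces satisfy $\prod_{i\le j}\sigma_i(KK')\le\prod_{i\le j}\sigma_i(K)\sigma_i(K')$ for every $j$.*

**Lemma A.3.** *Let $r\ge3$. Let $K_i:\Omega_i\times\Omega_{i+1}\to[0,1]$ be measurable for $0\le i<r$, and let $\nu_i$ be probability measures on $\Omega_i$ for $0<i<r$. For $w\in\Omega_r$, put*
$$f_w(x)=\int K_0(x,x_1)K_1(x_1,x_2)\cdots K_{r-1}(x_{r-1},w)\prod_{i=1}^{r-1}\nu_i(dx_i).$$
*For each $j\ge1$, there is a space of bounded measurable functions, of dimension at most $j$, that approximates every $f_w$ within $j^{-(r-2)/2}$ in the supremum norm.*

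*Proof.* For $1\le l\le r-2$, the kernel $K_l$ defines an operator $L^2(\nu_{l+1})\to L^2(\nu_l)$ with $\sum_i\sigma_i(K_l)^2\le1$. The arithmetic–geometric mean inequality gives $\prod_{i\le j}\sigma_i(K_l)\le j^{-j/2}$. Let $B=K_1\cdots K_{r-2}$. By Theorem A.2,
$$\sigma_j(B)^j\le\prod_{i\le j}\sigma_i(B)\le j^{-j(r-2)/2}.$$
So some operator $B_j$ of rank at most $j$ satisfies $\|B-B_j\|\le j^{-(r-2)/2}$.

Now $f_w(x)=\langle K_0(x,\cdot),BK_{r-1}(\cdot,w)\rangle$, and both $K_0(x,\cdot)$ and $K_{r-1}(\cdot,w)$ have norm at most one. Replacing $B$ by $B_j$ changes each value by at most $\|B-B_j\|$. The resulting function lies in the space $\{x\mapsto\langle K_0(x,\cdot),h\rangle:h\in\operatorname{range}B_j\}$. ∎

## B Proofs of Propositions 4.1 and 5.1

**Proof strategy.** We replace $\mu$ by a finite quadrature, one color at a time. Lemma A.3 shows that few integrals need to be preserved, whatever happens outside a patch. The coloring ensures that these integrals do not depend on the quadrature being chosen. Scrambling turns the remaining additive error into a pointwise multiplicative bound.

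### B.1 Proof of Proposition 4.1

Put $j=\lceil(2n(q\kappa)^s)^{2/(r-2)}\rceil$ and $\epsilon=j^{-(r-2)/2}$. Since $2/(r-2)\le4/r\le1$, we have
$$2\epsilon(q\kappa)^s\le1/n,\qquad j\le2(2n)^{4/r}(q\kappa)^s.\tag{4}$$
Process the colors in any order. At each stage, the variables of a processed color carry the measure chosen for that color, and the others carry $\mu$. Let $c$ be the next color.

**(i) The functions seen by one variable.** Let $v$ have color $c$, and let $S_i$ be the set of variables at distance $i$ from $v$. Assign each factor in the patch of $v$ to the least $i$ such that its scope meets $S_i$. Then $i<r$, and the scope lies in $S_i\cup S_{i+1}$.

Fix outputs $\omega$ for the factors of the patch. Let $K_i$ be the product of the factors assigned to $i$, viewed as a function on $\Omega^{S_i}\times\Omega^{S_{i+1}}$. An empty sphere gives a one-point space. Let $\nu_i$ be the current product measure on $\Omega^{S_i}$. Lemma A.3 gives functions $f_{\omega,w}$ of $u_v$, indexed by $w\in\Omega^{S_r}$. For fixed $\omega$, they all lie within $\epsilon$ of one space of dimension at most $j$.

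No variable in $S_1\cup\dots\cup S_{r-1}$ has color $c$. So these functions do not change when the measures at variables of color $c$ are replaced. They depend only on the isomorphism class of the patch.

**(ii) The quadrature.** Let $M_c$ be the number of patch classes whose root has color $c$. Summing the spaces from (i) over these classes and over all $\omega$ gives a space of dimension at most $M_cq^sj$. By Theorem A.1, some probability measure $\mu_c$ with at most $2M_cq^sj$ atoms agrees with $\mu$ on this space. Hence
$$\Big|\int f_{\omega,w}\,d\mu-\int f_{\omega,w}\,d\mu_c\Big|\le2\epsilon\tag{5}$$
for every $v$ of color $c$ and all $\omega,w$. Over all colors, the number of atoms is at most $2Mq^sj\le m$, by (4).

**(iii) Replacing one variable.** Let $Z$ and $\tilde Z$ be the weights (2) before and after replacing $\mu$ by $\mu_c$ at $v$. Write $z=(\omega,z')$, where $z'$ collects the outputs outside the patch of $v$. The factors outside the patch involve no variable at distance less than $r$ from $v$. Let $G(z')$ be the integral of their product over the remaining variables. Integrating (5) against this product gives
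$$|Z(z)-\tilde Z(z)|\le2\epsilon\,G(z').$$
Let $E_v$ be the operator that averages uniformly over $\omega$. By (1), both $E_vZ$ and $E_v\tilde Z$ are at least $(q\kappa)^{-s}G$. With (4), this yields
$$Z\le\tilde Z+\tfrac1nE_v\tilde Z,\qquad\tilde Z\le Z+\tfrac1nE_vZ.$$
Summing the second inequality gives $\sum_z\tilde Z(z)\le(1+1/n)\sum_zZ(z)$. By the first, the normalized laws satisfy
$$P_{\rm before}\le(1+1/n)^2\,\mathcal S_vP_{\rm after},\qquad\mathcal S_v=\frac{n\,\mathrm{Id}+E_v}{n+1}.$$

**(iv) Replacing all variables.** The operators $\mathcal S_v$ preserve pointwise inequalities. They commute, and their product is $\mathcal S$. After all $n$ replacements, $P\le(1+1/n)^{2n}\mathcal SP'\le e^2\mathcal SP'$. ∎

### B.2 Proof of Proposition 5.1

Take $P'$ from Proposition 4.1. Identify its atoms with $[m]$, repeating atoms with weight zero if necessary. There are at most $M$ colors and at most $Ms$ factor types. Since $Msq\le m$, the weight vectors and tables of $P'$ have at most $Mm+Msq\,m^a\le2m^{a+1}$ entries, all in $[0,1]$.

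Put $\gamma=(2nsm\kappa^s)^{-1}$, so that $2/\gamma\le nm^2$. Consider the event that $m'=m$ and that, for each entry $\theta$ of $P'$, the corresponding random entry lies in $[\theta/2,(\theta+\gamma)/2]$. Its probability is at least
$$\frac1{m(m+1)}\,(nm^2)^{-2m^{a+1}}.$$

On this event, double all random entries. This leaves the normalized law $P''$ unchanged, and every output now has at least the weight it has under $P'$. It remains to bound the total weight.

By (1), the increase in the tables multiplies the total weight by at most $1+\gamma q\kappa$ per factor, and there are at most $ns$ factors. With the original tables, changing one hidden value changes $\prod_\alpha\sum_z\psi_\alpha$ by a factor of at most $\kappa^s$. The increase in the weight vectors therefore contributes at most $1+\gamma m\kappa^s$ per variable. The product of all these factors is at most $e$.

Thus $P''\ge P'/e$, and so $\mathcal SP''\ge e^{-3}P$. Since $m\ge16$ and $n\ge2$,
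$$\ln\frac{P(z)}{Q(z)}\le3+\ln(m(m+1))+2m^{a+1}\ln(nm^2)\le m^{a+3}\ln n.\qquad∎$$

## C Proofs of Theorems 4.2 and 4.3

Write $x=(\ln N)/b\ge1$. Implicit constants depend only on $R$, $\beta$ and $\Delta$, where $\Delta=2d$ for lattices.

### C.1 The Upper Bounds

**(i) Reduction to counting patches.** Every $P\in\mathcal L(R,\beta)$ is a factor model on the template used by $Q_{\rm loc}$. Indeed, isomorphism invariance of $\psi$ makes factors of the same type equal. The parameters are $n=N$, $q=C$, $\kappa=e^{\beta b}$ and $a\le\Delta^{R+1}$. Accounting for the prior probability of $R$ and $r$, Proposition 5.1 gives, for every $r\ge4$,
$$\operatorname{Reg}(\Phi^\star)\le m^{a+3}\ln N+O(\ln r),\qquad\ln m=O\Big(\ln M+sb+\frac{\ln N}r\Big).\tag{6}$$
The prior minimizes $M$, so we may bound $M$ using any admissible ordering and coloring.

In both cases below, $r=O(\ln N)$ and $\ln\ln N=O((\ln N)/\rho)$. It therefore suffices to show that $\ln m=O((\ln N)/\rho)$. Adjacent variables are within graph distance $2R$, so the patch of $v$ lies inside $B_{2Rr}(v)$.

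**(ii) Bounded degree.** Let $V=\Delta^{3Rr}$, which bounds $|B_{2Rr}(v)|$. Then $s\le V$, and greedy coloring gives an $r$-coloring with $V$ colors. A patch is specified by the colors of at most $V$ variables and the types and scopes of at most $V$ factors. There are $O(2^{aF})$ types, so $\ln M=O(V(\ln V+b))$.

Take $r=\max\{4,\lfloor\ln x/(6R\ln\Delta)\rfloor\}$. Then $V=O(\sqrt x)$ and $1/r=O(1/\rho)$. Hence
$$\ln m=O\big(b\sqrt x\,\ln(2+x)+bx/\rho\big)=O((\ln N)/\rho).$$

**(iii) Lattices.** Fix an embedding in $\mathbb Z^d$, and color each node by its coordinates modulo $2Rr+1$. This is an $r$-coloring. Order the scopes so that translates of a featured rooted ball are ordered alike.

The patch of $v$ is then determined by the color of $v$ and by the edges and features in the box of radius $2Rr$ around it. So $s=O(r^d)$ and $\ln M=O(br^d)$. Take $r=\max\{4,\lceil\rho\rceil\}$. Since $\rho^{d+1}=x$, we get $\ln m=O(b\rho^d+bx/\rho)=O((\ln N)/\rho)$. ∎

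### C.2 The Lower Bounds

We build a model in which every node guesses the data below it in a tree. Occasionally all guesses are correct, and the root then reveals one entry of a large secret table.

**Lemma C.1.** *For each $\Delta\ge2$ there is $c_1>0$ such that the following holds for large $N$. Let $\mathcal T_0$ be a rooted tree with $s_0\ge2$ nodes, height $h_0$ and maximum degree at most $\Delta$. Suppose that $s_0h_0\le c_1x$. Then, for every predictor and order, some featured graph and some $P\in\mathcal L(2,0)$ give expected excess loss at least $\frac12e^{bs_0}$. The graph consists of isolated nodes and copies of a uniform subdivision of $\mathcal T_0$.*

*Proof.* **(i) The tree.** Put $p=8\lceil\log_2\Delta!\rceil$. Replace each edge of $\mathcal T_0$ by a path of length $2p$ to obtain $\mathcal T$. Call the nodes at odd depth *flags*, and the non-root nodes at even depth *data nodes*. There are $k=p(s_0-1)\ge ps_0/2$ nodes of each kind. So $\mathcal T$ has $t=2k+1$ nodes and height $h=2ph_0$.

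Every automorphism of the unrooted tree preserves its center. It is determined by a possible swap at the center and by how it permutes the branches at the original nodes. Thus
$$|\operatorname{Aut}\mathcal T|\le2(\Delta!)^{s_0}\le2^{k/2}.$$

**(ii) The secret table.** A *letter* is an element of $\{0,1\}^F\times[C]$. A *word* $w$ assigns a letter to each data node. For $y\in\{1,2\}$, the *display* $\mathcal D(w,y)$ places $w$ on the data nodes, $(\mathbf 0,2)$ on the flags and $(\mathbf 0,y)$ on the root.

The two displays of a word have different label counts, so they are not isomorphic. Each is isomorphic to at most $|\operatorname{Aut}\mathcal T|$ displays. We can therefore greedily choose a set $\Lambda$ of words whose $2|\Lambda|$ displays are pairwise non-isomorphic, with
$$|\Lambda|\ge\frac{e^{bk}}{2\cdot2^{k/2}}\ge\tfrac12e^{bk/2}\ge\tfrac12e^{2bs_0}.$$
Let $g:\Lambda\to\{1,2\}$ be uniformly random, and set $g=1$ outside $\Lambda$.

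**(iii) The model $P_g$.** Each node has a uniformly random hidden pair $(\xi,w)$, consisting of a *role* $\xi\in V(\mathcal T)$ and a word $w$. Its *intended letter* is the letter of $\mathcal D(w,g(w))$ at $\xi$. The node is *consistent* if:

1. its feature row equals the feature part of its intended letter;
2. the roles of its neighbors are the neighbors of $\xi$ in $\mathcal T$, each occurring once;
3. whenever a neighbor's role $\xi'$ is a child of $\xi$, the two words agree on all data nodes in the subtree rooted at $\xi'$.

If the node and all its neighbors are consistent, it outputs the label part of its intended letter. Otherwise it outputs $1$. This deterministic rule has range two, so $P_g\in\mathcal L(2,0)$.

Let the graph consist of $\lfloor N/t\rfloor$ copies of $\mathcal T$, with the remaining nodes isolated. Draw $X$ uniformly and independently of $g$.

**(iv) Valid copies reveal the table.** Call a copy *valid* if all its nodes are consistent. Its roles then form a locally bijective homomorphism between trees, which is an isomorphism. Let $w$ be the word of the node whose role is the root. Conditions 1 and 3 show that the copy exhibits $\mathcal D(w,g(w))$, up to isomorphism.

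Validity is visible in the labels. A label other than $1$ certifies that the node and its neighbors are consistent. Conversely, in a valid copy, every node is a flag or is adjacent to one, and flags output $2$. So a copy is valid exactly when its nodes with labels other than $1$ form a dominating set. By the choice of $\Lambda$, the data reveal whether a valid copy shows a display of a given $w\in\Lambda$.

Such a display must also determine $g(w)$. To ensure this, we add one more condition for consistency:

4. if $\xi$ is the root, then $w\in\Lambda$.

Every valid copy now has its root word in $\Lambda$, and therefore determines both that word $w$ and $g(w)$.

**(v) Valid copies are frequent enough.** Fix $w\in\Lambda$. A copy is valid with root word $w$ if every node draws its own position as its role, draws a word agreeing with $w$ on its subtree, and has the required features. Each data node lies in at most $h+1$ subtrees, and $t\le\Delta^{h+1}$. So this event has probability at least
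$$t^{-t}\,e^{-bk(h+1)}\,2^{-Ft}\ge e^{-c_2bs_0h_0},$$
where $c_2$ depends only on $\Delta$. With $c_1=1/(2c_2)$, the probability is at least $N^{-1/2}$. Since $t=O(\ln N)$, there are at least $\sqrt N$ copies. Hence $(X,Y)$ determines $g(w)$ with probability at least $1-1/e$.

Subadditivity of conditional entropy now gives
$$I(g;Y\mid X)=I(g;X,Y)\ge(1-1/e)\,|\Lambda|\ln2\ge\tfrac12e^{bs_0}.$$

**(vi) From information to regret.** In a given order, the successive predictions of $\Phi$ multiply to a conditional law of $Y$ that does not depend on $g$. The expected excess loss is the KL divergence from $P_g(\cdot\mid A,X)$ to this law. Its average over $g$ and $X$ is at least $I(g;Y\mid X)$, so some choice of $g$ and $X$ attains the bound. ∎

**Completing the lower bounds.** First suppose that $x\ge x_0$ for a large constant $x_0$.

For Theorem 4.2, take the largest complete binary tree with $s_0h_0\le c_1x$. Then $s_0h_0\ge c_1x/6$ and $h_0=O(\ln x)$. Thus $bs_0$ is at least a constant times $(\ln N)/\rho$.

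For Theorem 4.3, take a breadth-first spanning tree of the cube $[l]^d$, where $l$ is the largest integer with $dl^{d+1}\le c_1x$. Here $s_0=l^d$ and $h_0\le dl$. Again $bs_0$ is at least a constant times $(\ln N)/\rho$. Disjoint copies of a uniform subdivision of this tree embed in $\mathbb Z^d$.

If $x<x_0$, use only some of the features and classes. Removing one feature or one class decreases $b$ by at most $\ln2$, so for large $N$ we can arrange that $x\in[x_0,2x_0]$. The bound above then gives a positive power of $N$, as required.

In all cases $(\ln N)/\rho\to\infty$, so the factor $\frac12$ is absorbed into $c$. ∎

## D Proof of Theorem 4.4

**Proof strategy.** Conditional on a random host graph, a latent-space source is a factor model. The difficulty is that the host has vertices of unbounded degree, around which greedy coloring may create too many patch classes. We isolate these vertices in small zones and color each zone according to its isomorphism class.

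### D.1 Coloring the Host Graph

**Lemma D.1.** *Fix integers $D\ge1$ and $r\ge4$, and $0<\eta\le1/\ln(eD)$. Let $H$ be the Erdős–Rényi graph $G(n,D/n)$, with each vertex marked as a node or a feature. For large $n$, with probability at least $1-2n^{-4}$, there is a coloring of $H$ such that:*

1. *distinct vertices within distance $r$ have different colors;*
2. *each $r$-ball has at most $3\eta\ln n$ vertices and edges in total;*
3. *the colored, marked, rooted $r$-balls fall into at most $n^{3\eta}$ isomorphism classes.*

*Proof.* Put $\ell=\lfloor\eta\ln n\rfloor$.

**(i) Two likely events.** There are $(t-2)!/\prod_v(d_v-1)!$ trees on $t\ge2$ given vertices with degree sequence $(d_v)$, and at most $4^t$ such sequences. Summing over the subtrees $\mathcal T$ of $H$ with at least two vertices,
$$\mathbb E\sum_{\mathcal T}(8D)^{-|\mathcal T|}\prod_v(\deg_{\mathcal T}v-1)!\ \le\sum_{t\ge2}\binom nt(t-2)!\,4^t\Big(\frac Dn\Big)^{t-1}(8D)^{-t}\le n.$$
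By Markov's inequality, with probability at least $1-n^{-4}$ every such subtree satisfies
$$\prod_v(\deg_{\mathcal T}v-1)!\le n^5(8D)^{|\mathcal T|}.\tag{7}$$

Next, the expected number of connected subgraphs with $t\le\ell$ vertices and $t+6$ edges is at most
$$\sum_{t\le\ell}\binom nt t^{t-2}\,t^{14}\Big(\frac Dn\Big)^{t+6}\le\ell^{15}(eD)^\ell D^6n^{-6}\le n^{-4}.$$
We assume from now on that (7) holds and that no such subgraph exists.

**(ii) Small sets expand slowly in large subtrees.** Let $\mathcal T$ be a subtree with $t>\ell$ vertices. By (7),
$$\sum_v\ln\big((\deg_{\mathcal T}v-1)!\big)\le\lambda t,\qquad\lambda=5/\eta+\ln(8D).$$
For $k\ge2$, the degrees exceeding $k$ therefore sum to at most $\epsilon_kt$, where $\epsilon_k=\lambda\sup_{j>k}j/\ln((j-1)!)$ tends to zero.

It follows that any set of at most $yt$ vertices has a closed neighborhood in $\mathcal T$ of size at most $\phi(y)t$, where
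$$\phi(y)=\inf_{k\ge2}\big((k+1)y+\epsilon_k\big).$$
Since $\phi(y)\to0$ as $y\to0$, we can fix an integer $\Delta=\Delta(D,r,\eta)$ such that the $(3r+2)$-fold iterate of $\phi$ at $2/\Delta$ is less than one.

**(iii) Zones are small.** Call a vertex *heavy* if its degree exceeds $\Delta$. Let $J$ be a maximal set of heavy vertices at pairwise distance at least three. Every heavy vertex is within distance two of $J$. A *zone* is a connected component of the subgraph induced by the vertices within distance $3r+2$ of $J$.

In a zone with $t$ vertices, join each vertex outside $J$ to a neighbor closer to $J$. Extend this forest to a spanning tree $\mathcal T$ of the zone. A neighbor of $v\in J$ has no other neighbor in $J$, so $v$ keeps its full degree in $\mathcal T$. Thus the zone contains at most $2t/\Delta$ vertices of $J$.

Every vertex of $\mathcal T$ is within tree distance $3r+2$ of these vertices. If $t>\ell$, this contradicts (ii). So each zone has at most $\ell$ vertices. By (i), it is a tree with at most six extra edges.

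Mark each vertex also by whether it belongs to $J$. There are at most $4^{t-1}$ unlabeled trees on $t$ vertices. The number of isomorphism classes of marked zones is therefore at most
$$16^\ell\ell^{12}\le n^{\eta\ln16+o(1)}.\tag{8}$$

**(iv) The coloring.** Fix a representative of each class, and an isomorphism from each zone to its representative. Call a vertex *inner* if it is within distance $2r+2$ of $J$. Color an inner vertex by the class of its zone together with its image in the representative. Any vertex within distance $r$ of an inner vertex lies in the same zone. In particular, distinct inner vertices within distance $r$ have different colors.

If $\operatorname{dist}(v,J)>r+2$, then $B_r(v)$ contains no heavy vertex and has at most $K=(\Delta+1)^r$ vertices. We can therefore color the non-inner vertices greedily with $K$ new colors. This proves claim 1.

**(v) Counting balls.** If $\operatorname{dist}(v,J)\le r+2$, then $B_r(v)$ consists of inner vertices of one zone. It has at most $2\ell+5$ vertices and edges in total, and the color of $v$ determines it as a colored, marked ball.

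Otherwise, $B_r(v)$ has at most $K$ vertices, and any inner vertices in it lie in the zone containing $v$. It is specified by a marked rooted graph of constant size, at most one zone class, and one of at most $K+\ell$ colors per vertex.

In both cases, claim 2 holds for large $n$. The number of classes exceeds (8) by at most a polylogarithmic factor. Since $\ln16<3$, claim 3 follows. ∎

### D.2 Completing the Proof

A latent-space source can be sampled by drawing $H\sim G(n,D/n)$, and then keeping each relevant host edge with probability $W(u_i,u_j)$ or $W'(u_i,u_f)$. Given $H$, this is a factor model on the template used by $Q_{\rm lat}$. Its parameters are $a=2$, $\kappa=1$ and $q=2^{F_0}C$. Since $W$ is symmetric, the order of the node–node scopes does not affect its law.

The prior selects the correct $D$ and the correct dense columns with probability $n^{-O(1)}$. On that event, its host has the same law as the host of the source. Let $Q$ be the prior conditioned on this event. Since $(A,X,Y)$ is a function of $(H,z)$, data processing gives
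$$\operatorname{KL}(P\,\|\,Q_{\rm lat})\le O(\ln n)+\mathbb E_H\operatorname{KL}\big(P(z\mid H)\,\|\,Q(z\mid H)\big).\tag{9}$$

Fix a small $\eta$ and put $r=\lceil4/\eta\rceil$, which the prior draws with constant probability. Suppose that $H$ satisfies Lemma D.1. Order each node–node scope by color. Each patch is then determined by the corresponding colored, marked ball. So $M\le n^{3\eta}$ and $s\le3\eta\ln n$, and (3) gives $m\le n^{O(\eta)}$. The implicit constant depends only on $q$. By Proposition 5.1, the conditional divergence in (9) is at most $n^{O(\eta)}$.

For any other $H$, consider the event that $m'=1$ and all table entries are at least $1/2$. It has constant probability, and it gives every $z$ probability at least $(2q)^{-n^2}$, before and after scrambling. The conditional divergence is thus $O(n^2)$. Such hosts have probability at most $2n^{-4}$, so they contribute $o(1)$ to (9).

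Taking $\eta$ small proves the first bound. For the second, $Q^\star\ge\frac12Q_{\rm lat}(\,\cdot\mid A,X)$ and the chain rule give
$$\mathbb E_P\big[L(\Phi^\star)-L(P)\big]\le\ln2+\mathbb E_P\ln\frac{P(Y\mid A,X)}{Q_{\rm lat}(Y\mid A,X)}\le\ln2+\operatorname{KL}(P\,\|\,Q_{\rm lat}).\qquad∎$$

## E Proofs of Proposition 5.2 and Corollary 6.1

**Proof of Proposition 5.2.** The linear layers of Finkelshtein et al. (2025) include cellwise linear maps and sums over all feature cells or all label cells. Summing a one-hot identifier gives the constant one, so biases are available. The product of two bits $u,v$ is $\operatorname{ReLU}(u+v-1)$.

A neighborhood sum gives each label cell in row $i$ the indicator vector of the identifiers of the neighbors of $i$. Using products of bits, each cell writes its input value and a presence bit into channels indexed by its row and column identifiers. Each label cell also writes its row of $A$ into channels indexed by pairs of node identifiers.

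Global summation now gives every label cell the entire input, expressed in identifiers. By triple symmetry, this input and the cell's own identifiers determine the required probability, whichever identifiers were used. Only finitely many such inputs occur, so a cellwise ReLU network can interpolate the required values exactly. ∎

**Proof of Corollary 6.1.** We use the averaging argument of Yang and Barron (1999). A local model factorizes over disjoint unions. Run $\Phi^\star$ on the union of the $T+1$ graphs and reveal their labels one graph after another. By Theorem 4.2(a), the total excess loss is at most $B=n^{c'/\ln(2+(\ln n)/b)}$.

For $0\le\tau\le T$, let $\Phi_\tau$ predict on the last graph by running $\Phi^\star$ on the union with only the first $\tau$ training graphs labeled. The graphs are exchangeable and $\Phi^\star$ is node-equivariant. So the expected excess loss of $\Phi_\tau$ equals that incurred on graph $\tau+1$ in the sequence above. These $T+1$ quantities sum to at most $B$.

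By convexity of $-\ln$, the average of $\Phi_0,\dots,\Phi_T$ has expected excess loss at most $B/(T+1)$. Dividing by $N$ gives the claim. ∎
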